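# Lower bounds for linear programming models of composite-action Markov decision processes with independent stochastic sub-actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an explicit composite-action Markov decision process with state space $S$. One deterministic sub-action selects among $n\ge2$ modes, and $d$ simultaneous sub-actions, each with $k\ge2$ values, control $d$ independent two-state machines. The Contracted Linear Programming Model (CLPM) of Zhang, Li, Yan and Zhang solves this process with $|S|(n+k^d)$ constraints. We consider all linear programs in which the rewards enter only the right-hand side, and do so affinely. Auxiliary variables and equations are free. We prove that, for large $d$, every exact program of this kind has at least $|S|k^d/(2k)^{O(\sqrt d)}$ inequalities. For fixed $d\ge6$ and large $k$, it has $\Omega(|S|k^{d-5})$ inequalities. If an error $\varepsilon$ is allowed and $k\ge\varepsilon^{-1/2}$, the lower bound becomes $\Omega(\varepsilon^{-(d-5)/2})$, and $O(k+\varepsilon^{-(d+1)/2})$ inequalities suffice, with $n$, $d$ and the discount factor fixed. The method also shows that the correlation polytope on $d$ variables has extension complexity $2^{d-O(\sqrt d)}$.

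**Mathematics Subject Classification.** 90C40, 90C05, 52B12.

**Keywords.** Markov decision process, linear programming, composite action, extended formulation, lower bound.

## 1. Introduction

When the action of a Markov decision process consists of several sub-actions, the usual linear program has one constraint for each state and each combination of sub-actions. Several authors have looked for ways to avoid this product. Bertsekas and Tsitsiklis [1] chose the sub-actions one at a time and stored the earlier choices in the state. Dai *et al.* [3] proved the optimality of a sequential decomposition for stochastic processing networks. Guestrin *et al.* [6] shortened approximate linear programs for factored processes by variable elimination.

Zhang *et al.* [14] studied composite-action Markov decision processes (CMDP), which have a deterministic sub-action with $k_1$ values followed by a stochastic sub-action with $k_2$ values. Under an accessibility condition and a triangle inequality, they reduced the $|S|k_1k_2$ constraints of the Traditional Linear Programming Model (TLPM) to the $|S|(k_1+k_2)$ constraints of their CLPM model. They also remarked that similar models can be built for three or more suitably structured sub-actions.

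Limits on such reductions come from the theory of extended formulations. Yannakakis [13] related the number of inequalities in a formulation to nonnegative matrix factorization. Fiorini *et al.* [5] used squares of affine functions on $\{0,1\}^d$ to prove that the correlation polytope needs $2^{\Omega(d)}$ inequalities. Braun *et al.* [2] extended this to approximate formulations. Kaibel and Weltge [8] obtained the bound $1.5^d$, which has the largest base known to us for that polytope. The lifting theorem of Kothari *et al.* [9] handles large alphabets, but loses a constant factor in the exponent. Kwan *et al.* [10] constructed polytopes with $v$ vertices and dimension $v^{o(1)}$ that need $v^{1-o(1)}$ inequalities. They asked whether $O(\sqrt v)$ inequalities always suffice in fixed dimension.

We ask how far the contraction in [14] can be continued. If all sub-actions but the last are deterministic, each interim state is known in advance, and the sub-actions can be treated one after another. We study the opposite case, in which $d$ stochastic sub-actions are chosen before any outcome is seen. An example is a plant that sets one of $k$ maintenance levels for each of $d$ two-state machines. The machines move independently and the rewards add up, so one might hope to replace the term $k^d$ in the size of the CLPM model by $dk$. A bound such as $1.5^d$ does not settle this question, because the process already has at least $2^d$ states.

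We show that almost no further contraction is possible, as long as the rewards enter affinely through the right-hand side. For an explicit process with $2\le n\le k^d$ modes, let $N_C$ be the size of the CLPM model. For large $d$, every exact model has size at least $N_C^{1-O(1/\sqrt d)}$. With $k=2^d$, this excludes models of size polynomial in the number of states and reward entries. We also determine the exponent of $1/\varepsilon$ for models with error $\varepsilon$, up to an additive constant. The same argument raises the base $1.5$ in [8] to the optimal base $2$, and gives a negative answer to the question of [10].

Section 2 defines the process and Section 3 defines the linear programming models. Section 4 proves the lower and upper bounds. Section 5 compares them, and Section 6 concludes.

## 2. The model with independent stochastic sub-actions

### 2.1. Formulation of the process

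Fix integers $n,d,k\ge2$ and a discount factor $0<\beta<1$. A state is a pair $s=(h,i)$, where $h\in\{1,\dots,n\}$ is the mode and $i\in\{0,1\}^d$ lists the states of the machines. Thus $|S|=n2^d$.

A composite action is a pair $(h',a)$, where $h'$ is a mode and $a\in\{0,\dots,k-1\}^d$. The mode changes deterministically to $h'$. Independently of the other machines, machine $l$ is in state $1$ at the next epoch with probability

$$p_l=\frac{k\,i_l+a_l}{2k}.\tag{2.1}$$

The map $(i,a)\mapsto 2kp$ is a bijection onto $\{0,\dots,2k-1\}^d$. For a function $V$ on $S$, its expected value at the next state is

$$\widetilde V_{h'}(p)=\sum_{j\in\{0,1\}^d}V(h',j)\prod_{l=1}^d p_l^{\,j_l}(1-p_l)^{1-j_l}.\tag{2.2}$$

The reward is the separable sum $r_0(h,i;h')+\sum_{l=1}^d r_l(h',i;a_l)$. The reward vector $r$ therefore has $|S|(n+dk)$ entries. We call $r$ *admissible* if its entries lie in $[-1,1]$ and, for all arguments,

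$$r_0(h,i;h)=0,\qquad r_0(h,i;h'')\ge r_0(h,i;h')+r_0(h',i;h'').\tag{2.3}$$

If $a$ is regarded as a single sub-action, this is a CMDP process satisfying the conditions of [14, Theorem 4.2].

The Bellman operator is

$$(T_rV)(h,i)=\max_{h',a}\Big\{r_0(h,i;h')+\sum_l r_l(h',i;a_l)+\beta\widetilde V_{h'}(p)\Big\}.\tag{2.4}$$

We use the following standard facts [11]. The optimal value function $V_r^*$ is the fixed point of $T_r$, and $V\ge T_rV$ implies $V\ge V_r^*$. A stationary policy $\pi$ with transition matrix $P_\pi$ and one-step rewards $r_\pi$ has value $V_r^\pi=(I-\beta P_\pi)^{-1}r_\pi\le V_r^*$. For fixed $\pi$, this value is linear in $r$.

### 2.2. An illustrative example

Suppose that machine $l$ produces $\theta_l$ units when it is in state $1$, and that $a_l$ is its maintenance level. The plant faces a demand $b$ and pays the squared mismatch $(\theta\cdot i-b)^2$. The expected mismatch cost at the next epoch is

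$$(\theta\cdot p-b)^2+\sum_l\theta_l^2\,p_l(1-p_l).\tag{2.5}$$

The second term is separable, so the rewards of the sub-actions can cancel it. The first term couples all the machines. Our lower bounds use rewards of this form, with varying capacities and demand.

## 3. Linear programming models for the process

The two models of [14] both minimize $\sum_sV(s)$. Their constraints are as follows.

- *Traditional Linear Programming Model (TLPM):*
$$V(h,i)\ge r_0(h,i;h')+\sum_l r_l(h',i;a_l)+\beta\widetilde V_{h'}(p)\qquad\forall h,i,h',a.\tag{3.1}$$

- *Contracted Linear Programming Model (CLPM):*
$$\begin{aligned}V(h,i)&\ge r_0(h,i;h')+V(h',i)&&\forall h,i,h',\\ V(h,i)&\ge\sum_l r_l(h,i;a_l)+\beta\widetilde V_h(p)&&\forall h,i,a.\end{aligned}\tag{3.2}$$

They have $|S|nk^d$ and $|S|(n+k^d)$ constraints, respectively. By [14, Theorems 4.1 and 4.2], every solution of (3.2) satisfies (3.1), and $V_r^*$ satisfies (3.2) when $r$ is admissible. In both models, the constraint matrix is independent of the rewards. We keep this feature and allow any other structure.

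**Definition 3.1.** A *model* is a system

$$Az\ge Br+f,\qquad A'z=B'r+f'\tag{3.3}$$

in finitely many variables $z$. The real matrices and vectors $A,A',B,B',f,f'$ may depend on $n,d,k,\beta$, but not on $r$. The *size* of the model is its number of inequalities. The model has *error* $\varepsilon\ge0$ if it satisfies at least one of the following conditions.

(a) There is a linear objective whose minimum over (3.3) exists and is within $\varepsilon$ of $\sum_sV_r^*(s)$, for every admissible $r$.

(b) The variables include $V(s)$ for $s\in S$. For every admissible $r$, all solutions satisfy $V\ge V_r^*-\varepsilon$, and some solution satisfies $V\le V_r^*+\varepsilon$.

A model with error $0$ is *exact*.

The TLPM and CLPM models are exact in both senses. By duality, condition (a) also covers programs with a fixed feasible region and an objective affine in $r$, such as occupation measure formulations. Some restriction on the dependence on $r$ is necessary, since otherwise $V\ge V_r^*$ would itself be a model.

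For the upper bound with positive error, we use one more model. Let $g$ be a positive integer and put

$$H=1+\frac{d+1}{1-\beta},\qquad p_l'=\frac{\lfloor gp_l\rfloor}{g},\qquad p_l''=\frac{\lfloor g^2p_l\rfloor}{g^2}.$$

- *Grid Linear Programming Model (GLPM):* the variables are $V,W,\omega_l,\rho_l$. For all $h,i,h',a,l$ we impose the following constraints, listing repeated ones only once:
$$\begin{aligned}
-H\le V(h,i)&\le H,\\
V(h,i)&\ge r_0(h,i;h')+W(h',i),\\
W(h,i)&\ge\beta\widetilde V_h(p')+\textstyle\sum_l\omega_l(h,i,p'),\\
\omega_l(h,i,p')&\ge\rho_l(h,i,p_l'')+\beta(p_l''-p_l')\,\partial_l\widetilde V_h(p'),\\
\rho_l(h,i,p_l'')&\ge r_l(h,i;a_l).
\end{aligned}\tag{3.4}$$

## 4. Theoretical analysis of the models

In Sections 4.1 and 4.2, $q\ge2$ and $m\ge2$ are integers. We write

$$X=\{0,\dots,q-1\}^d,\qquad J=\lceil d/m\rceil,\qquad D=dq,\qquad \Delta=\frac{q^{1-m/2}}{2m+2},\qquad \delta=\frac\Delta D,$$

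and

$$L(q,m)=\frac{q^d\delta^5}{4\sqrt J\,11^J}=\frac{q^{\,d-5m/2}}{4\sqrt J\,11^J\big((2m+2)d\big)^5}.\tag{4.1}$$

Note that $\Delta\le1/6$ and $D\ge4$.

### 4.1. Nonnegative factorizations of squared affine functions

All norms and inner products below are those of $L^2$, with counting measure on discrete variables and Lebesgue measure on continuous ones. For a function $F$ on $X\times\mathbb R$, define

$$(RF)(\theta,y)=\sum_{x\in X}F(x,\,y-\theta\cdot x),\qquad \theta\in[0,1]^d,\ y\in\mathbb R.$$

Let $E$ shift the last variable of a function, so that $(EF)(\cdot,y)=F(\cdot,y+\Delta)$. Write $F^+=\max(F,0)$.

The first theorem says that the projection of a nonnegative function cannot drop sharply over a distance $\Delta$, apart from a small error. It plays the role that Razborov's corruption lemma [12] plays in [2, 5]. Fourier estimates for small shifts of inner products also appear in Hatami *et al.* [7]. Here such an estimate is applied to only $m$ coordinates at a time, with a positive part taken after each application.

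**Theorem 4.1.** *Every nonnegative $F\in L^2(X\times\mathbb R)$ satisfies*

$$\big\|(RF-J\,ERF)^+\big\|\le 11^{J/2}\,\|F\|.\tag{4.2}$$

*Proof.* (1) We first factor $R$. Divide the $d$ coordinates into $J$ blocks of size at most $m$. Let $x^\nu$ and $\theta^\nu$ be the parts of $x$ and $\theta$ in block $\nu$. The operator $R_\nu$ acts on functions of $(\theta^1,\dots,\theta^{\nu-1},x^\nu,\dots,x^J,y)$. It replaces the variable $x^\nu$ by $\theta^\nu$ according to

$$(R_\nu\Phi)(\dots,\theta^\nu,\dots,y)=\sum_{x^\nu}\Phi(\dots,x^\nu,\dots,\,y-\theta^\nu\cdot x^\nu).$$

Then $R=R_J\cdots R_1$. Each $R_\nu$ is linear, preserves pointwise inequalities, and commutes with $E$.

(2) Next we show that every square-integrable $\Phi$ satisfies

$$\|(I-E)R_\nu\Phi\|^2\le11\,\|\Phi\|^2.\tag{4.3}$$

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. For $\xi\ne0$ and complex numbers $c_0,\dots,c_{q-1}$, we have

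$$\int_0^1\Big|\sum_{u=0}^{q-1}c_u\,e(-\xi tu)\Big|^2dt\le\gamma(\xi)\sum_u|c_u|^2,\qquad \gamma(\xi)=\min\Big\{q,\ 1+\frac1{|\xi|}\Big\}.\tag{4.4}$$

The bound $q$ is the Cauchy–Schwarz inequality. For the other bound, use $\xi t$ as the variable of integration. The new interval is covered by $\lceil|\xi|\rceil$ intervals of length $1$, and each of these contributes $\sum_u|c_u|^2/|\xi|$.

Take the Fourier transform in $y$. The transform of $(I-E)R_\nu\Phi$ is

$$(1-e(\xi\Delta))\sum_{x^\nu}\widehat\Phi(\dots,x^\nu,\dots,\xi)\,e(-\xi\,\theta^\nu\cdot x^\nu).$$

Apply (4.4) to each coordinate of the block, and note that $\gamma\ge1$. By Plancherel's theorem, (4.3) follows if $|1-e(\xi\Delta)|^2\gamma(\xi)^m\le11$ for all $\xi\neq0$.

For $|\xi|\ge m$, this expression is at most $4(1+1/m)^m<11$. For $0<|\xi|<m$, it is at most

$$4\pi^2\xi^2\Delta^2\Big(1+\frac1{|\xi|}\Big)^2q^{m-2}\le4\pi^2\Delta^2(m+1)^2q^{m-2}=\pi^2<11.$$

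This proves (4.3).

(3) Define

$$F_0=F,\qquad F_\nu=\big((I-E)R_\nu F_{\nu-1}\big)^+\quad(1\le\nu\le J).$$

By (4.3), $\|F_J\|\le11^{J/2}\|F\|$. Since $F\ge0$, induction gives

$$0\le F_\nu\le R_\nu F_{\nu-1}\le R_\nu\cdots R_1F.$$

It follows that

$$R_\nu F_{\nu-1}\le F_\nu+ER_\nu F_{\nu-1}\le F_\nu+ER_\nu\cdots R_1F.$$

Apply $R_J\cdots R_{\nu+1}$ to both sides, where an empty product is the identity. We obtain

$$R_J\cdots R_\nu F_{\nu-1}\le R_J\cdots R_{\nu+1}F_\nu+ERF.$$

Chaining these inequalities for $\nu=1,\dots,J$ gives $RF\le F_J+J\,ERF$. Hence $(RF-J\,ERF)^+\le F_J$, and (4.2) follows. □

The next theorem turns (4.2) into a bound on the number of terms in a factorization. Its final Cauchy–Schwarz step is the nonnegative nuclear norm argument of Fawzi and Parrilo [4].

**Theorem 4.2.** *Let $0\le\eta_x\le\Delta^2/(4J)$ for $x\in X$. Suppose that nonnegative functions $A_t$ and $G_t$ satisfy*

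$$M(x;\theta,b):=(\theta\cdot x-b)^2+\eta_x=\sum_{t=1}^KA_t(x)\,G_t(\theta,b)\tag{4.5}$$

*for all $x\in X$, $\theta\in[0,1]^d$ and $b\in[0,D]$. Then $K\ge L(q,m)$.*

*Proof.* We may assume that each $G_t$ is bounded and Borel measurable. Indeed, by Carathéodory's theorem, each vector $M(\cdot\,;\theta,b)$ is a nonnegative combination of a linearly independent subfamily of the $A_t$. A given subfamily works on a compact set of pairs $(\theta,b)$, and its coefficients are continuous there. Order the finitely many subfamilies, and always use the first one that works.

Extend $G_t$ by zero for $b\notin[0,D]$. Put $w=\Delta/(2\sqrt J)$, so that $\eta_x\le w^2$. Let $F_t(x,y)=A_t(x)$ for $0\le y\le w$, and $F_t(x,y)=0$ otherwise. A change of variables gives

$$\langle RF_t,G_t\rangle=\sum_x\int_{[0,1]^d}\int_0^wA_t(x)\,G_t(\theta,\ \theta\cdot x+y)\,dy\,d\theta.$$

The same formula holds for $\langle RF_t,EG_t\rangle$, with $y+\Delta$ in place of $y$ in the argument of $G_t$. All these arguments lie in $[0,D]$, because $\theta\cdot x\le d(q-1)$ and $w+\Delta\le1$. Therefore (4.5) gives

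$$\sum_t\langle RF_t,G_t\rangle\le2q^dw^3=\frac{q^dw\Delta^2}{2J},\qquad \sum_t\langle RF_t,EG_t\rangle\ge q^dw\Delta^2.$$

The shift $E$ preserves inner products, and $EG_t\ge0$. By Theorem 4.1,

$$\frac{q^dw\Delta^2}2\le\sum_t\langle RF_t-J\,ERF_t,\ EG_t\rangle\le11^{J/2}\sum_t\|F_t\|\,\|G_t\|.\tag{4.6}$$

The terms in (4.5) are nonnegative, so $\sum_t(A_tG_t)^2\le M^2$ pointwise. Since $0\le\theta\cdot x\le D$, $\eta_x\le1$ and $D\ge4$, we also have

$$\int_0^DM(x;\theta,b)^2\,db\le\frac25D^5+2D\le\frac{D^5}2.$$

Consequently $\sum_t\|F_t\|^2\|G_t\|^2\le q^dwD^5/2$. Squaring (4.6) and applying the Cauchy–Schwarz inequality, we get

$$\frac{q^{2d}w^2\Delta^4}4\le11^J\,K\,\frac{q^dwD^5}2.$$

Thus $K\ge q^dw\Delta^4/(2\cdot11^JD^5)=L(q,m)$. □

### 4.2. The lower bound for all models

We now show that a small model gives a short factorization of the form (4.5). The use of Farkas' lemma for this purpose goes back to Yannakakis [13].

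**Theorem 4.3.** *Let $2\le q\le2k$ and $m\ge2$. Suppose that the process of Section 2 has a model of size $N$ and error $\varepsilon$.*

*(1) If $\varepsilon\le\beta\delta^2/(128J)$, then $N\ge L(q,m)-4|S|$.*

*(2) If $\varepsilon=0$, then $N\ge(n-1)L(q,m)-4|S|$.*

*Proof.* We treat the two conditions of Definition 3.1 together. In case (a), let every $c_s(z)$ be the objective and every $\mu_s\in\mathbb R^S$ the all-ones vector. In case (b), let $c_s(z)=V(s)$ and let $\mu_s$ be the unit vector $e_s$. In both cases $\mu_s\ge0$ and $\mu_s(s)=1$. For admissible $r$, every solution $z$ satisfies

$$c_s(z)\ge\mu_s\cdot V_r^*-\varepsilon\qquad\forall s,\tag{4.7}$$

and some solution satisfies

$$c_s(z)\le\mu_s\cdot V_r^*+\varepsilon\qquad\forall s.\tag{4.8}$$

*Step 1: a family of rewards.* For $u\in[0,1]^d$, put $\bar u=(u_1,\dots,u_d,-d)/(2d)$. Then $\|\bar u\|_1\le1$. Let $Z=(Z_1,\dots,Z_n)$ consist of symmetric $(d+1)\times(d+1)$ matrices with entries in $[0,1]$, where $Z_n=0$. These tuples form a box described by $(n-1)(d+1)(d+2)$ inequalities. Define

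$$\begin{aligned}
U(h,i)&=-\bar i^{\,\top}Z_h\bar i,\\
r_0(h,i;h')&=U(h,i)-U(h',i),\\
r_l(h',i;a_l)&=\frac1dU(h',i)+\frac{\beta}{4d^2}(Z_{h'})_{ll}\,p_l(1-p_l).
\end{aligned}$$

The resulting vector $r(Z)$ is linear in $Z$. It satisfies (2.3) with equality. Also $|r_0|\le1$, since the entries of $Z_h-Z_{h'}$ lie in $[-1,1]$, and $|r_l|\le1/d+1/(16d^2)\le1$. Hence $r(Z)$ is admissible.

Independence of the machines gives

$$\widetilde U_{h'}(p)=-\bar p^{\,\top}Z_{h'}\bar p-\frac1{4d^2}\sum_l(Z_{h'})_{ll}\,p_l(1-p_l).$$

So the slack of $U$ in constraint (3.1) is

$$U(h,i)-r_0(h,i;h')-\sum_lr_l(h',i;a_l)-\beta\widetilde U_{h'}(p)=\beta\,\bar p^{\,\top}Z_{h'}\bar p.\tag{4.9}$$

*Step 2: the rows.* Put $\sigma=\lfloor2k/q\rfloor/(2k)$, so that $1/(2q)\le\sigma\le1/q$. A row is a pair $(h,x)$ with $h<n$ and $x\in X$. By (2.1), there is a unique pair $(i,a)$ with $p=\sigma x$. Let $s=(h,i)$. Let $\pi$ be the policy that takes action $(h,a)$ at $s$ and action $(n,0)$ at every other state.

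Since $Z_n=0$, the slack (4.9) of this policy vanishes outside $s$. Thus $(I-\beta P_\pi)U-r_\pi=\beta(\bar p^{\,\top}Z_h\bar p)\,e_s$, and

$$\mu_s\cdot\big(U-V^\pi_{r(Z)}\big)=\lambda_{h,x}\,\beta\,\bar p^{\,\top}Z_h\bar p,\qquad \lambda_{h,x}=\mu_s\cdot(I-\beta P_\pi)^{-1}e_s\ge1.\tag{4.10}$$

The number $\lambda_{h,x}$ does not depend on $Z$.

Let $Q$ be the nonempty polyhedron of pairs $(Z,z)$ such that $Z$ lies in the box and $z$ satisfies (3.3) for $r(Z)$. By (4.7) and $V_r^\pi\le V_r^*$, the affine function

$$\varphi_{h,x}(Z,z)=c_s(z)-\mu_s\cdot V^\pi_{r(Z)}+\varepsilon$$

is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the inequalities defining $Q$. The coefficients depend only on the row.

*Step 3: the columns.* A column is a triple $(h^*,\theta,b)$ with $h^*<n$, $\theta\in[0,1]^d$ and $b\in[0,D]$. Put $v=(\theta,\sigma b/d)\in[0,1]^{d+1}$. Set $Z_{h^*}=vv^\top$, and set all other $Z_h$ to zero.

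All slacks (4.9) are now nonnegative, so $V^*_{r(Z)}\le U$. For this column, fix a solution $z$ satisfying (4.8). Then

$$\psi_s=\mu_s\cdot U+\varepsilon-c_s(z)\ge0\qquad\forall s.$$

For $p=\sigma x$, we have $v\cdot\bar p=\sigma(\theta\cdot x-b)/(2d)$. If $s$ is the state of row $(h,x)$, then (4.10) gives

$$\varphi_{h,x}(Z,z)+\psi_s=\mathbf 1[h=h^*]\,\frac{\lambda_{h,x}\beta\sigma^2}{4d^2}\,(\theta\cdot x-b)^2+2\varepsilon.\tag{4.11}$$

*Step 4: counting terms.* The left side of (4.11) is a sum of products of a nonnegative function of the row and a nonnegative function of the column. There is one product for each inequality of $Q$ and one for the constant. There is one more for each state $s'$, namely $\psi_{s'}$ times the indicator that the row has state $s'$. Since $(d+1)(d+2)\le3\cdot2^d$, the number of products is at most

$$N+(n-1)(d+1)(d+2)+1+|S|\le N+4|S|.$$

Restrict (4.11) to a diagonal block $h=h^*$, and divide each row by $\lambda_{h,x}\beta\sigma^2/(4d^2)$. This gives a factorization (4.5) with

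$$0\le\eta_x=\frac{8d^2\varepsilon}{\lambda_{h,x}\beta\sigma^2}\le\frac{32D^2\varepsilon}\beta\le\frac{\Delta^2}{4J}.$$

By Theorem 4.2, at least $L(q,m)$ products are nonzero on this block. This proves (1).

If $\varepsilon=0$, all entries with $h\ne h^*$ vanish. A product that is nonzero on two diagonal blocks would be positive at such an entry. Hence the $n-1$ diagonal blocks use disjoint sets of products, which proves (2). □

### 4.3. The error of the GLPM model

The last theorem of this section supplies the upper bound for positive error.

**Theorem 4.4.** *Let $0<\varepsilon\le1$ and $g=\big\lceil d\sqrt{2H/((1-\beta)\varepsilon)}\,\big\rceil$. The GLPM model has error $\varepsilon$ in the sense of Definition 3.1(b). Its size is at most $|S|(2+n+g^d+dg^{d+1}+dk)$.*

*Proof.* The vector $p'$ takes at most $g^d$ values. Given $p'$, each $p_l''$ takes at most $g$ values. Counting the five families in (3.4) gives the size bound.

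Eliminate $\rho_l$, $\omega_l$ and $W$, in this order, by setting each variable equal to its largest lower bound. The value $p_l''$ determines $p_l'$. For fixed $i$, the vectors $a$ with a given $p'$ form a Cartesian product. It follows that $V$ extends to a solution exactly when $|V|\le H$ and $V\ge\widehat T_rV$. Here $\widehat T_r$ is obtained from (2.4) by replacing $\widetilde V_{h'}(p)$ with

$$\widetilde V_{h'}(p')+\sum_l(p_l''-p_l')\,\partial_l\widetilde V_{h'}(p').$$

Suppose that $|V|\le H$. On the unit cube, the first derivatives of the multilinear function $\widetilde V_{h'}$ are at most $2H$ in absolute value. Its mixed second derivatives are at most $4H$ in absolute value, and its pure second derivatives vanish. Taylor's theorem gives

$$|\widehat T_rV-T_rV|\le\frac{2Hd(d-1)}{g^2}+\frac{2Hd}{g^2}\le(1-\beta)\varepsilon.$$

Every solution therefore satisfies $V+\varepsilon\ge T_rV+\beta\varepsilon=T_r(V+\varepsilon)$, and hence $V\ge V_r^*-\varepsilon$. Conversely, $V=V_r^*+\varepsilon$ satisfies $|V|\le H$ and $\widehat T_rV\le V_r^*+\beta\varepsilon+(1-\beta)\varepsilon=V$. So this $V$ extends to a solution. □

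## 5. Comparison of the bounds

Two choices of $m$ in (4.1) are useful. There are a constant $c_d=2^{-O(d)}$ depending only on $d$, and an absolute constant $C_0$, such that all $q\ge2$ satisfy

$$L(q,2)=c_d\,q^{d-5},\qquad L\big(q,\lceil\sqrt d\,\rceil\big)\ge q^{\,d-C_0\sqrt d}.\tag{5.1}$$

For the second estimate, note that $J\le\lceil\sqrt d\,\rceil$, so the last denominator in (4.1) is $2^{O(\sqrt d)}$.

We first compare exact models with the CLPM model.

**Corollary 5.1.** *There are absolute constants $C$ and $d_0$ such that, for $d\ge d_0$ and all $n,k\ge2$, every exact model has size at least*

$$\frac{|S|\,k^d}{(2k)^{C\sqrt d}}.$$

*For fixed $d\ge6$, every exact model has size $\Omega(|S|k^{d-5})$ as $k\to\infty$.*

*Proof.* Apply Theorem 4.3(2) with $q=2k\ge4$. Then $nq^d=|S|k^d$ and $|S|\le nq^{d/2}$. The second estimate in (5.1) gives

$$N\ge\frac n2\,q^{\,d-C_0\sqrt d}-4nq^{d/2}.$$

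For all sufficiently large $d$, uniformly in $q\ge4$, this is at least $\frac n4q^{\,d-C_0\sqrt d}$. We may therefore take $C=C_0+1$. The last claim follows from Theorem 4.3(2) and the first formula in (5.1). □

If $n\le k^d$, the size $N_C$ of the CLPM model satisfies $(2k)^d\le N_C\le2|S|k^d$. For large $d$, every exact model therefore has size at least $N_C^{1-O(1/\sqrt d)}$. Table 1 lists three regimes. Its second column is also the size that a full contraction, with $dk$ in place of $k^d$, would have.

**Table 1.** Sizes of exact models for $n=2$.

| Regime | Number of reward entries | CLPM model | Lower bound for every model |
|---|---|---|---|
| $k=2$, $d\to\infty$ | $\Theta(\lvert S\rvert\log\lvert S\rvert)$ | $\Theta(\lvert S\rvert^2)$ | $\lvert S\rvert^{2-o(1)}$ |
| $d\ge6$ fixed, $k\to\infty$ | $\Theta(k)$ | $\Theta(k^d)$ | $\Omega(k^{d-5})$ |
| $k=2^d$, $d\to\infty$ | $\Theta(\lvert S\rvert^2\log\lvert S\rvert)$ | $\lvert S\rvert^{(1+o(1))\log_2\lvert S\rvert}$ | $\lvert S\rvert^{(1-o(1))\log_2\lvert S\rvert}$ |

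Next we allow a positive error.

**Corollary 5.2.** *Fix $n\ge2$, $d\ge6$ and $\beta$. For $0<\varepsilon\le1$, put $\kappa=\min\{k,\varepsilon^{-1/2}\}$. As $\kappa\to\infty$, the least size of a model with error $\varepsilon$ is $\Omega(\kappa^{d-5})$ and $O(k+\kappa^{d+1})$.*

*Proof.* Take $m=2$ and $q=\lfloor\kappa\sqrt\beta/(68d^{3/2})\rfloor$. For large $\kappa$, we have $2\le q\le k$. Here $\delta=1/(6dq)$ and $J\le d$, so

$$\varepsilon\le\kappa^{-2}\le\frac{\beta}{68^2d^3q^2}\le\frac{\beta\delta^2}{128J}.$$

Theorem 4.3(1) gives $N\ge c_dq^{d-5}-4|S|$, which is the lower bound. For the upper bound, use the CLPM model if $\kappa=k$, and Theorem 4.4 otherwise. □

The same choice of $q$ works when $d$ grows. Fix $\beta$, and take $n=2$, $k=2^d$ and $\varepsilon=4^{-d}$. Then $q=2^{d-O(\log d)}$, and hence $N\ge2^{d^2-O(d\log d)}$. Thus no family of models for these processes has size polynomial in $|S|$, $k$ and $1/\varepsilon$.

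Finally, we compare Theorem 4.2 with the earlier polyhedral bounds. The extension complexity of a polytope is the least number of inequalities describing a polyhedron that projects onto it.

**Corollary 5.3.** *The polytope $P_{q,d}=\operatorname{conv}\{(x,xx^\top):x\in\{0,\dots,q-1\}^d\}$ has extension complexity at least $L(q,m)-1$ for every $m\ge2$.*

*Proof.* Suppose that a polyhedron with $N$ inequalities projects onto $P_{q,d}$. The expression $(\theta\cdot x-b)^2$ is an affine function of $(x,xx^\top)$, and this function is nonnegative on $P_{q,d}$. By Farkas' lemma, its pullback to the polyhedron is a nonnegative combination of the $N$ slacks and the constant $1$. Evaluate this identity at one fixed preimage of each point $(x,xx^\top)$. We obtain (4.5) with $K=N+1$ and $\eta_x=0$, so Theorem 4.2 applies. □

For $q=2$, this is the correlation polytope. By (5.1), its extension complexity is at least $2^{d-O(\sqrt d)}$, compared with $1.5^d$ in [8]. The base $2$ is optimal, since the polytope has $2^d$ vertices.

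For fixed $d$, the polytope $P_{q,d}$ has dimension at most $d(d+3)/2$ and $v=q^d$ vertices. Its extension complexity is $\Omega(v^{1-5/d})$. Taking $d=11$ shows that the bound $O(\sqrt v)$ asked about in [10] fails in dimension $77$.

## 6. Conclusions

The CLPM model separates a deterministic sub-action from a stochastic one. We have shown that independent stochastic sub-actions cannot in general be separated from each other, even when each controls a two-state machine and the rewards are additive. For the process of Section 2 with $2\le n\le k^d$, the exponent in the size of the CLPM model is asymptotically optimal as $d\to\infty$. Allowing an error $\varepsilon$ replaces $k$ by roughly $\min\{k,\varepsilon^{-1/2}\}$, and leaves the exponent at $d+O(1)$.

These results concern linear programs that depend affinely on the rewards, as in Definition 3.1. They do not bound the running time of other algorithms. For fixed $d$, the exact exponent of $k$ lies between $d-5$ and $d$. In particular, our lower bound is superlinear in $k$ only for $d\ge7$, and it does not settle the cases $2\le d\le6$.
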